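# A Short Convergence Proof for Decentralized Variance-Reduced Frank-Wolfe with Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods let a network of agents solve a constrained finite-sum problem without projections. The algorithm `DVRGTFW` combines them with variance reduction, gradient tracking and multi-consensus. It needs $\tilde{\mathcal O}(n+\sqrt{n/m}\,L\varepsilon^{-1})$ gradient evaluations per agent in the convex case and $\mathcal O(n+\sqrt{n/m}\,L^2\varepsilon^{-2})$ in the non-convex case. Its original analysis balances several error recursions in two weighted Lyapunov functions. We give a short, self-contained proof of both convergence theorems, for the same algorithm and parameters, with no Lyapunov function. One lemma shows that the error in the tracked gradients is proportional to the step size, and the classical Frank-Wolfe argument does the rest. The constants are explicit, and the convex bound sheds a factor $1/p$, where $p$ is the probability of a full gradient computation. We also identify a condition on the gossip matrix and a dependence on $L$ that the original statements omit, and show that they cannot be dropped.

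## 1 Introduction

In many learning and control problems, the data are spread over a network and projection onto the feasible set costs much more than linear minimization. With $m$ agents holding $n$ functions each, the problem is

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^n f_{i,j}(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex.

Anonymous (n.d.), called *the original paper* below, proposed `DVRGTFW` for Eq. (1). Its main theorem gives an $\mathcal O(LD^2/T)$ rate for convex $f$, up to an exponentially decaying term. A companion theorem gives an $\mathcal O(1/\sqrt T)$ rate for non-convex $f$. The proof, which is the only one we know, derives recursions for the objective, the consensus error, the tracking error, and the local and global estimation errors. It then combines four of them with weights chosen to absorb the cross terms, once for each theorem.

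No such balancing is needed. A Frank-Wolfe step has length at most $\eta_tD$ however poor the gradient estimate is, so the errors can be bounded one after another, with no reference to the objective. Table 1 compares the two arguments.

Table 1: The two analyses of `DVRGTFW`.

| | Original paper | This paper |
|---|---|---|
| Lyapunov functions | two, with four terms each | none |
| Combining the errors | Young's inequality, tuned weights | triangle inequality in one norm |
| Recursions for the estimator | two | one |
| Mixing bound | quoted | proved |
| Step-size lemma of Stich (2019) | quoted | not needed |
| Coefficient of the initial suboptimality (convex case) | $\mathcal O(e^{-pT/4}/p)$ | $e^{-pT/4}$ |

Our contributions are the following.

- **One error bound for both theorems.** Lemma 2 shows that the root mean square error of the tracked gradients is at most $\frac92LD\eta_t$, plus a transient that shrinks by a factor of four per iteration. Each theorem then takes a few lines.
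- **Precise statements.** We prove explicit inequalities, including the bound for accelerated gossip. Section 3 and Remark 1 explain how they relate to the original statements.

## 2 Related Work

**Inexact Frank-Wolfe** Frank-Wolfe tolerates oracle errors of the order of the step size (Jaggi, 2013; Freund & Grigas, 2016). Wai et al. (2017) used this principle for a deterministic decentralized method, and Jiang et al. (2022) for a variance-reduced one. Our proof follows their plan, and these are the closest earlier arguments. Their error constants grow with $m$ and depend on the spectral gap and the size of the gradients, so they do not give the theorems considered here. The non-convex argument through the Frank-Wolfe gap follows Lacoste-Julien (2016) and Reddi et al. (2016).

**Variance Reduction and Gradient Tracking** The recursive estimator and its variance recursion come from Nguyen et al. (2017), Fang et al. (2018) and, in loopless form, Li et al. (2021). Beznosikov et al. (2024) and Nazykov et al. (2024) analyze it within centralized Frank-Wolfe, using Lyapunov functions and the schedule of Stich (2019). Luo & Ye (2022) give a Lyapunov analysis of the unconstrained decentralized method, with the same error quantities as the original paper. Independent sampling across agents is the known source of a factor $1/m$ in the variance (Xin et al., 2022; Luo & Ye, 2022). We use it as an exact identity between the local and global errors, which removes one recursion. The consensus induction in our Lemma 2, and the split of the estimator's increment according to the coin toss, have counterparts in the original paper.

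**Multi-Consensus** `FastMix` is the accelerated gossip of Liu & Morse (2011). Solving such recurrences by Chebyshev polynomials is classical (Golub & Varga, 1961; see also Berthier et al., 2020). Ye et al. (2023, Proposition 1) give a non-asymptotic bound, but its contraction factor can exceed one for the number of rounds prescribed here. We therefore include a direct calculation.

## 3 Notation and Assumptions

A bold letter $\mathbf u\in\mathbb R^{m\times d}$ stacks the agents' vectors $\mathbf u_1,\dots,\mathbf u_m$ as rows. Their mean is $\bar u$, and $\nabla\mathbf f(\mathbf x)$ has rows $\nabla f_i(\mathbf x_i)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and set

$$J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad \mathbf u^\perp=\mathbf u-J\mathbf u,\qquad |\mathbf u|=\Big(\frac1m\sum_{i=1}^m\mathbb E\|\mathbf u_i\|^2\Big)^{1/2}.$$

Thus $|\cdot|$ is a norm on random matrices, and the orthogonal projections $J$ and $I-J$ do not increase it. Let $x^*$ minimize $f$ over $\mathcal X$, and let $h_0=f(\bar x_0)-f(x^*)$.

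**Assumption 1** *The function $f$ is convex on $\mathcal X$.*

**Assumption 2** *There is $L>0$ such that, for every $i$,*

$$\frac1n\sum_{j=1}^n\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2$$

*for all $x,y$ in a set containing $\mathcal X$ and the local iterates.*

**Assumption 3** *The set $\mathcal X$ is compact and convex, and its diameter is at most $D$.*

**Assumption 4** *The gossip matrix $W$ is doubly stochastic, symmetric and positive semidefinite. Its second largest eigenvalue satisfies $\lambda=\lambda_2(W)<1$.*

For $m=1$ we put $\lambda=0$. By Jensen's inequality, Assumption 2 makes each $\nabla f_i$, and hence $\nabla f$, $L$-Lipschitz.

Two points are more explicit here than in the original paper. First, that paper states smoothness on $\mathcal X$ and applies it at the local iterates, which it regards as feasible. Since `FastMix` has a negative coefficient, we name these points in the assumption.

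Second, that paper lists only double stochasticity of $W$ and quotes the contraction factor $(1-\sqrt{1-\lambda})^k$ for $k$ rounds of `FastMix`. Under double stochasticity alone, both theorems are false (Appendix E). Symmetry and positive semidefiniteness are assumed by Ye et al. (2023) and hold in the original experiments. We use them only to prove Eq. (5) below, which is weaker than the quoted contraction. Our theorems therefore also cover every doubly stochastic $W$ for which the quoted contraction is valid.

## 4 Method

We recall the algorithm of the original paper.

**Algorithm 1** `DVRGTFW`

Given $\bar x_0\in\mathcal X$, set $\mathbf x_0=\mathbf 1\bar x_0^\top$, $\mathbf v_0=\nabla\mathbf f(\mathbf x_0)$ and $\mathbf y_0=\mathrm{FastMix}(\mathbf v_0,K_{in})$. For $t=0,\dots,T-1$:

1. Each agent computes $\mathbf d_{i,t}\in\arg\min_{d\in\mathcal X}\langle\mathbf y_{i,t},d\rangle$, breaking ties by a fixed rule.
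2. Set $\mathbf x_{t+1}=\mathrm{FastMix}((1-\eta_t)\mathbf x_t+\eta_t\mathbf d_t,K)$.
3. Draw a shared coin $\gamma_t\sim\mathrm{Bernoulli}(p)$ and uniform indices $\xi_{ij}\in\{1,\dots,n\}$ for $i\le m$, $j\le b$, independently of each other and of the past. Set
$$\mathbf v_{i,t+1}=\begin{cases}\nabla f_i(\mathbf x_{i,t+1}),&\gamma_t=1,\\ \mathbf v_{i,t}+\frac1b\sum_{j=1}^b\big(\nabla f_{i,\xi_{ij}}(\mathbf x_{i,t+1})-\nabla f_{i,\xi_{ij}}(\mathbf x_{i,t})\big),&\gamma_t=0.\end{cases}$$
4. Set $\mathbf y_{t+1}=\mathrm{FastMix}(\mathbf y_t+\mathbf v_{t+1}-\mathbf v_t,K)$.

**Algorithm 2** $\mathrm{FastMix}(\mathbf u,k)$

Set $\mathbf u^{(-1)}=\mathbf u^{(0)}=\mathbf u$ and return $\mathbf u^{(k)}$, where

$$\mathbf u^{(s+1)}=(1+\beta)W\mathbf u^{(s)}-\beta\mathbf u^{(s-1)},\qquad \beta=\frac{1-\sqrt{1-\lambda^2}}{1+\sqrt{1-\lambda^2}}.$$

The original listing can also be read as returning $\mathbf u^{(k+1)}$. Our mixing bound decreases in $k$, so the proof covers both readings.

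Both theorems use the original parameters

$$p=\frac{2b}{n+2b},\qquad K=\left\lceil\frac3{\sqrt{1-\lambda}}\right\rceil,\qquad K_{in}=\left\lceil\frac{\log(\|\mathbf v_0^\perp\|^2/L^2)}{\sqrt{1-\lambda}}\right\rceil, \tag{2}$$

where $K_{in}$ is understood to be $0$ if $\|\mathbf v_0^\perp\|\le L$.

## 5 Convergence Analysis

### 5.1 Convex case

**Theorem 1** *Let Assumptions 1–4 hold and let $T\ge1$. Take $b=\lceil3\sqrt{2n/m}\,\rceil$, the parameters in Eq. (2), and*

$$\eta_t=\begin{cases}p/2,& T\le2/p\ \text{ or }\ t<\lceil T/2\rceil,\\[2pt] \dfrac{2}{4/p+t-\lceil T/2\rceil},&\text{otherwise.}\end{cases}$$

*Then `DVRGTFW` satisfies*

$$\mathbb E[f(\bar x_T)-f(x^*)]\le\Big(h_0+\frac{pL}{m}\Big)e^{-pT/4}+\frac{40LD^2}{T}. \tag{3}$$

The proof is in Appendix C. In one iteration, an agent makes one call to the linear minimization oracle (LMO) and communicates for $2K$ rounds. It makes $pn+2(1-p)b=2pn\le4b$ incremental first-order oracle (IFO) calls in expectation. Since $1/p\le1+\sqrt{mn}$, we obtain the following.

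**Corollary 1** *In the setting of Theorem 1, let $\Lambda=\log(2+(h_0+L/m)/\varepsilon)$. Expected suboptimality $\varepsilon$ is reached with, per agent,*

- *$T=\mathcal O(\sqrt{mn}\,\Lambda+LD^2/\varepsilon)$ LMO calls,*
- *$\mathcal O\big(n\Lambda+\lceil\sqrt{n/m}\,\rceil LD^2/\varepsilon\big)$ IFO calls in expectation,*
- *$K_{in}+\mathcal O(T/\sqrt{1-\lambda})$ communication rounds.*

**Remark 1** The original bound is $\mathcal O(B)$, where

$$B=\frac{h_0+1/6}{p}\,e^{-pT/4}+\frac{8LD^2}{T}.$$

The right side of Eq. (3) is at most $\max\{5,6L/m\}\,B$. The dependence on $L$ concerns only the additive constant $1/6$, which accounts for the initial tracking error. It cannot be avoided: with the prescribed $K_{in}$, no absolute multiple of $B$ is a valid bound (Appendix E). If $L^2$ is replaced by $L$ in the definition of $K_{in}$, our proof gives $p/m$ in place of $pL/m$, and hence the bound $6B$.

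### 5.2 Non-convex case

Stationarity is measured by the Frank-Wolfe gap, $\mathbf{gap}(x)=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle$.

**Theorem 2** *Let Assumptions 2–4 hold and let $T\ge1$. Take $b=\lceil3\sqrt{n/(2m)}\,\rceil$, the parameters in Eq. (2), and $\eta_t=1/\sqrt T$. Then `DVRGTFW` satisfies*

$$\mathbb E\Big[\min_{0\le t<T}\mathbf{gap}(\bar x_t)\Big]\le\frac{h_0+L/(mT)}{\sqrt T}+\frac{7LD^2}{\sqrt T}. \tag{4}$$

The proof is in Appendix D. The term $L/(mT)$ replaces the original constant $2\sqrt2/7$, for the reason given in Remark 1.

**Corollary 2** *In the setting of Theorem 2, an expected minimum gap of $\varepsilon$ is reached with, per agent,*

- *$T=\lceil(h_0+L/m+7LD^2)^2/\varepsilon^2\rceil$ LMO calls,*
- *$\mathcal O\big(n+\lceil\sqrt{n/m}\,\rceil T\big)$ IFO calls in expectation,*
- *$K_{in}+\mathcal O(T/\sqrt{1-\lambda})$ communication rounds.*

## 6 Conclusion

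`DVRGTFW` is an inexact Frank-Wolfe method whose gradient error is an absolute constant times $LD\eta_t$, apart from a short transient. The step size bounds the movement of the iterates, the movement bounds the error and the increments of the estimator, and the increments bound the tracking error. Because this chain has no feedback, both rates follow without a Lyapunov function.

## References

Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript under double-blind review, n.d.

R. Berthier, F. Bach, and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM Journal on Mathematics of Data Science*, 2020.

A. Beznosikov, D. Dobre, and G. Gidel. Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. In *ICML*, 2024.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

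R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Mathematical Programming*, 155, 2016.

G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

X. Jiang, X. Zeng, L. Xie, J. Sun, and J. Chen. Distributed stochastic projection-free solver for constrained optimization. arXiv:2204.10605, 2022.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

J. Liu and A. S. Morse. Accelerated linear iterations for distributed averaging. *Annual Reviews in Control*, 35(2), 2011.

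L. Luo and H. Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. arXiv:2210.13931, 2022.

R. Nazykov, A. Shestakov, V. Solodkin, A. Beznosikov, G. Gidel, and A. Gasnikov. Stochastic Frank-Wolfe: Unified analysis and zoo of special cases. In *AISTATS*, 2024.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. arXiv:1607.08254, 2016.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines. Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. *IEEE Transactions on Automatic Control*, 62(11), 2017.

R. Xin, U. A. Khan, and S. Kar. Fast decentralized nonconvex finite-sum optimization with recursive variance reduction. *SIAM Journal on Optimization*, 32(1), 2022.

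H. Ye, L. Luo, Z. Zhou, and T. Zhang. Multi-consensus decentralized accelerated gradient descent. *Journal of Machine Learning Research*, 24(306), 2023.

## A A Technical Lemma

This lemma takes the place of the mixing bound that the original paper quotes.

**Lemma 1** *Under Assumption 4, `FastMix` preserves the mean of the rows, and*

$$\|\mathrm{FastMix}(\mathbf u,k)^\perp\|\le2e^{-k\sqrt{(1-\lambda)/2}}\,\|\mathbf u^\perp\|. \tag{5}$$

*In particular, the parameters in Eq. (2) give*

$$|\mathrm{FastMix}(\mathbf u,K)^\perp|\le\tfrac14|\mathbf u^\perp|,\qquad \delta:=|\mathbf y_0^\perp|\le\frac{2L}{\sqrt m}. \tag{6}$$

*Proof.* The output is $P_k(W)\mathbf u$, where $P_{-1}=P_0=1$ and $P_{k+1}(\mu)=(1+\beta)\mu P_k(\mu)-\beta P_{k-1}(\mu)$. Since $P_k(1)=1$, the mean is preserved. For Eq. (5), it suffices to bound $P_k$ on $[0,\lambda]$.

If $\lambda=0$, then $\beta=0$ and the claim is immediate. Otherwise write $1/\lambda=\cosh a$ with $a>0$, and put $r=e^{-a}$. Then $\beta=r^2$ and $(1+\beta)\lambda=2r$, and

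$$P_k(\lambda\cos\theta)=r^k\Big(\cos k\theta+(\cos\theta-r)\frac{\sin k\theta}{\sin\theta}\Big), \tag{7}$$

because both sides satisfy the same recurrence and equal $1$ at $k=-1,0$. For $0<\theta\le\pi/2$ we have

$$|\cos\theta-r|\le(1-r)+(1-\cos\theta)\le a+\sin\theta,\qquad|\sin k\theta|\le\min\{1,k\sin\theta\}.$$

Hence $|P_k|\le(2+ka)e^{-ka}\le2e^{-ka/2}$ on $[0,\lambda]$, the endpoint following by continuity. From $\cosh a\le e^{a^2/2}$ we get $a^2\ge2\log(1/\lambda)\ge2(1-\lambda)$, which proves Eq. (5).

For $k=K$, the factor in Eq. (5) is at most $2e^{-3/\sqrt2}<1/4$. Put $\Delta=\|\mathbf v_0^\perp\|$. If $\Delta\le L$, then $\|\mathbf y_0^\perp\|\le2\Delta\le2L$. Otherwise $\|\mathbf y_0^\perp\|\le2(L/\Delta)^{\sqrt2}\Delta\le2L$. □

## B Main Lemmas on the Algorithm

In this appendix, Assumptions 2–4 and Eq. (2) are in force, and the batch size and the deterministic step sizes satisfy

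$$b\ge2\sqrt{n/m},\qquad0<\eta_t\le1,\qquad\eta_{t+1}\ge(1-p/4)\,\eta_t. \tag{8}$$

Since mixing preserves means, induction gives

$$J\mathbf y_t=J\mathbf v_t,\qquad\bar x_{t+1}=\bar x_t+\eta_t(\bar d_t-\bar x_t)\in\mathcal X. \tag{9}$$

Also, for any sequence $(a_t)$ and any $c\ge0$,

$$a_{t+1}\le\tfrac14(a_t+c\eta_t)\ \text{ for all }t\quad\Longrightarrow\quad a_t\le\tfrac c2\eta_t+4^{-t}a_0\ \text{ for all }t. \tag{10}$$

This is again an induction, as $\frac14(\frac c2+c)\eta_t=\frac c2\cdot\frac34\eta_t\le\frac c2\eta_{t+1}$.

**Lemma 2** *For every $t$,*

$$|\mathbf y_t-\mathbf 1\nabla f(\bar x_t)^\top|\le\tfrac92LD\eta_t+4^{-t}\delta.$$

*Proof.* **The iterates.** The rows of $\mathbf d_t$ lie in $\mathcal X$, so $|\mathbf d_t^\perp|\le D$. By Eq. (6), $|\mathbf x_{t+1}^\perp|\le\frac14(|\mathbf x_t^\perp|+D\eta_t)$. Since $\mathbf x_0^\perp=0$, Eqs. (9) and (10) give

$$|\mathbf x_t^\perp|\le\tfrac12D\eta_t,\qquad|\mathbf x_{t+1}-\mathbf x_t|\le D\eta_t+|\mathbf x_t^\perp|+|\mathbf x_{t+1}^\perp|\le2D\eta_t. \tag{11}$$

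Write $\ell_t=2LD\eta_t$.

**The estimator.** Let $\mathbf e_t=\mathbf v_t-\nabla\mathbf f(\mathbf x_t)$. Then

$$\mathbf e_0=0,\qquad\mathbf e_{t+1}=(1-\gamma_t)(\mathbf e_t+\mathbf z_t),$$

where the sampling noise is

$$\mathbf z_{i,t}=\frac1b\sum_{j=1}^b\big(\nabla f_{i,\xi_{ij}}(\mathbf x_{i,t+1})-\nabla f_{i,\xi_{ij}}(\mathbf x_{i,t})\big)-\big(\nabla f_i(\mathbf x_{i,t+1})-\nabla f_i(\mathbf x_{i,t})\big).$$

The draws before iteration $t$ determine $\mathbf e_t$, $\mathbf x_t$ and $\mathbf x_{t+1}$. Given those draws, the rows of $\mathbf z_t$ are independent, and each is an average of $b$ independent centered vectors. Assumption 2 and Eq. (11) therefore give $|\mathbf z_t|^2\le\ell_t^2/b$. Since $\gamma_t$ is independent of $(\mathbf e_t,\mathbf z_t)$, for all agents $i,k$ we have

$$\mathbb E\langle\mathbf e_{i,t+1},\mathbf e_{k,t+1}\rangle=(1-p)\big(\mathbb E\langle\mathbf e_{i,t},\mathbf e_{k,t}\rangle+\mathbb E\langle\mathbf z_{i,t},\mathbf z_{k,t}\rangle\big).$$

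For $i\ne k$ the last term vanishes. So the errors of different agents remain orthogonal in expectation, despite the shared coin, and $|J\mathbf e_t|^2=|\mathbf e_t|^2/m$. Averaging the cases $i=k$ and using $1-p=pn/(2b)$ gives

$$|\mathbf e_{t+1}|^2\le(1-p)|\mathbf e_t|^2+\frac p2\cdot\frac n{b^2}\ell_t^2.$$

By Eq. (8), $(1-p/2)\ell_t^2\le\ell_{t+1}^2$. Induction now yields

$$|\mathbf e_t|^2\le\frac n{b^2}\ell_t^2,\qquad\text{and so}\qquad|J\mathbf e_t|\le\frac{\sqrt{n/m}}b\,\ell_t\le LD\eta_t. \tag{12}$$

**The tracker.** The bound on $|\mathbf e_t|$ can be of order $\sqrt m\,\ell_t$, but the tracker sees only the increments of $\mathbf e_t$. The increment is $-\mathbf e_t$ if $\gamma_t=1$ and $\mathbf z_t$ otherwise. As $pn\le2b$,

$$|\mathbf e_{t+1}-\mathbf e_t|^2=p|\mathbf e_t|^2+(1-p)|\mathbf z_t|^2\le3\ell_t^2/b\le3\ell_t^2.$$

Together with $|\nabla\mathbf f(\mathbf x_{t+1})-\nabla\mathbf f(\mathbf x_t)|\le\ell_t$, this gives $|\mathbf v_{t+1}-\mathbf v_t|\le3\ell_t$. By Eq. (6), $|\mathbf y_{t+1}^\perp|\le\frac14(|\mathbf y_t^\perp|+6LD\eta_t)$, so Eq. (10) gives

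$$|\mathbf y_t^\perp|\le3LD\eta_t+4^{-t}\delta. \tag{13}$$

Finally, $J\mathbf y_t=J\mathbf v_t$ implies

$$\mathbf y_t-\mathbf 1\nabla f(\bar x_t)^\top=\mathbf y_t^\perp+J\mathbf e_t+J\big(\nabla\mathbf f(\mathbf x_t)-\nabla\mathbf f(J\mathbf x_t)\big).$$

The last term has norm at most $L|\mathbf x_t^\perp|\le\frac12LD\eta_t$. Adding the bounds in Eqs. (12) and (13) proves the lemma. □

The next lemma is the usual inexact Frank-Wolfe step. Put $H_t=\mathbb E[f(\bar x_t)-f(x^*)]$ and $G_t=\mathbb E[\mathbf{gap}(\bar x_t)]$.

**Lemma 3** *For $0\le t<T$,*

$$H_{t+1}\le H_t-\eta_tG_t+5LD^2\eta_t^2+4^{-t}\eta_tD\delta.$$

*Proof.* Let $g=\nabla f(\bar x_t)$, and let $s\in\mathcal X$ attain $\mathbf{gap}(\bar x_t)$. Since $\langle\mathbf y_{i,t},\mathbf d_{i,t}-s\rangle\le0$,

$$\langle g,\mathbf d_{i,t}-\bar x_t\rangle\le-\mathbf{gap}(\bar x_t)+\langle g-\mathbf y_{i,t},\mathbf d_{i,t}-s\rangle\le-\mathbf{gap}(\bar x_t)+D\|\mathbf y_{i,t}-g\|.$$

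Smoothness of $f$ and Eq. (9) then give

$$f(\bar x_{t+1})\le f(\bar x_t)-\eta_t\,\mathbf{gap}(\bar x_t)+\frac{\eta_tD}m\sum_{i=1}^m\|\mathbf y_{i,t}-g\|+\frac12LD^2\eta_t^2.$$

By Cauchy–Schwarz, $\frac1m\sum_i\mathbb E\|\mathbf y_{i,t}-g\|\le|\mathbf y_t-\mathbf 1g^\top|$. Take expectations and apply Lemma 2. □

## C Proof of Theorem 1

*Proof.* Define $\eta_T$ by the same formula as the other steps. The schedule satisfies

$$\eta_t\le\eta_0=p/2,\qquad\eta_T\le4/T,\qquad1/\eta_{t+1}\le1/\eta_t+1/2.$$

The last inequality gives $\eta_{t+1}\ge\eta_t-\eta_t^2/2$, so Eq. (8) holds. Convexity gives $G_t\ge H_t$. By Lemma 3, the excess $R_t=H_t-10LD^2\eta_t$ therefore satisfies

$$R_{t+1}\le(1-\eta_t)R_t+\tfrac p2\,4^{-t}D\delta.$$

Let $\pi_t=\prod_{s<t}(1-\eta_s)$. Divide by $\pi_{t+1}\ge2^{-t-1}$ and sum over $t<T$:

$$\frac{R_T}{\pi_T}\le R_0+2pD\delta=h_0+p(2D\delta-5LD^2)\le h_0+\frac{p\delta^2}{5L}\le h_0+\frac{pL}m.$$

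The first $\lceil T/2\rceil$ steps equal $p/2$, so $\pi_T\le e^{-pT/4}$. Since $H_T\le R_T+40LD^2/T$, Eq. (3) follows. □

## D Proof of Theorem 2

*Proof.* The steps are constant and $3/\sqrt2\ge2$, so Eq. (8) holds. Sum Lemma 3 over $t<T$ and use $H_T\ge0$:

$$\frac1{\sqrt T}\sum_{t<T}G_t\le h_0+5LD^2+\frac{4D\delta}{3\sqrt T}\le h_0+7LD^2+\frac{2\delta^2}{9LT}\le h_0+7LD^2+\frac L{mT}.$$

The middle step is the AM–GM inequality. Dividing by $\sqrt T$ and bounding the minimum by the average gives Eq. (4). □

## E Two Examples Concerning the Statements

These examples support Section 3 and Remark 1. The proofs above do not use them.

Take $m=2$, $n=d=1$, $\mathcal X=[0,D]$, and

$$f_1(x)=L(\sigma+1)x,\qquad f_2(x)=L(\sigma-1)x,\qquad W=J+\mu(I-J),$$

with $\sigma>0$ and $-1<\mu<1$. Assumptions 1–3 hold, and $W$ is symmetric and doubly stochastic with second singular value $\lambda=|\mu|$. We have $f(x)-f(x^*)=\mathbf{gap}(x)=L\sigma x$. The matrix $\mathbf v_t$ is constant, $K_{in}=\lceil(\log2)/\sqrt{1-\lambda}\,\rceil$, and the two tracked gradients are

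$$L\big(\sigma\pm P_{K_{in}}(\mu)P_K(\mu)^t\big).$$

**Double stochasticity is not enough.** Let $\mu=-\lambda$ and $\sigma=L=D=1$. Letting $\theta\to\pi$ in Eq. (7) gives $|P_k(-\lambda)|=r^k(1+k(1+r))$. As $\lambda\to1$, both $K$ and $K_{in}$ tend to infinity. Meanwhile $r^K$ and $r^{K_{in}}$ stay bounded away from zero, because $a\sim\sqrt{2(1-\lambda)}$. So for $\lambda$ near $1$, the tracked gradients have opposite signs at every iteration, and the agents choose opposite endpoints. If $\bar x_0=1/2$, then $\bar x_t=1/2$ for all $t$, and neither the suboptimality nor the gap tends to zero.

**The additive constants cannot be absolute.** Let $\mu=1/2$, so that Assumption 4 holds. Put $\sigma=P_{K_{in}}(1/2)/2$, which is positive by Eq. (7) with $\theta\to0$. For $D<1$, take $L=D^{-2}$ and $\bar x_0=D^2$. Then $h_0=\sigma$ and $LD^2=1$, so the expressions in both original bounds are independent of $D$.

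At $t=0$ the second agent chooses the endpoint $D$. Hence $\bar x_1\ge\eta_0D/2$, and afterwards $\bar x_{t+1}\ge(1-\eta_t)\bar x_t$. For fixed $T\ge2$ and either schedule, it follows that $f(\bar x_t)\ge c_T/D$ for $1\le t\le T$, with $c_T>0$ independent of $D$. As $D\to0$, the final suboptimality is unbounded. For small $D$, the minimum gap equals $\mathbf{gap}(\bar x_0)=\sigma$, however large $T$ was chosen. Thus neither original bound holds with an absolute constant in the $\mathcal O(\cdot)$.
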